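# The Limits of Coefficient Thresholding without Initialization: A Design-by-Design Comparison with the Lasso and a Sharp Relaxation of the Irrepresentable Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Coefficient thresholding was introduced to handle strongly correlated predictors without relying on an initial solution. We study, design by design, how far these two aims are compatible. We consider unconstrained objectives with even, monotone, coordinatewise penalties, and judge each by its worst local minimizer. The penalty is fixed over a class of sparse signals of unbounded amplitude. First, for every design, noise vector and convex differentiable even loss, either some local minimizers miss arbitrarily strong signals, or an explicit weighted Lasso has no larger worst-case prediction error. Second, for the squared loss and a penalty common to all coordinates, exact selection of all sufficiently strong signals is possible if $\kappa I<1$ and impossible if $\kappa I>1$. Here $\kappa$ is the null space constant of the design and $I$ is its irrepresentable constant. Arctangent coefficient thresholding attains this threshold. Third, for well-conditioned Gaussian designs with sparsity $s$ and population irrepresentable constant at most $J\in[1,\sqrt s/2]$, order $J^2s\log p$ observations suffice for such selection. This order, which can be $s^2\log p$, is necessary for a class of regular penalties in the range $s\log p\le n\le\sqrt p$.

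**Keywords:** Irrepresentable condition; Landscape analysis; Nonconvex optimization; Null space property; Thresholding function.

## 1 Introduction

Regularization is the standard approach to regression with many predictors. The Lasso (Tibshirani, 1996) is convex, but it selects the correct variables essentially only under the irrepresentable condition (Zhao and Yu, 2006; Zou, 2006; Wainwright, 2009). Folded concave penalties (Fan and Li, 2001; Zhang, 2010) weaken this condition. Most of their guarantees concern a particular local solution, reached from the Lasso or along a solution path (Zhang, 2010; Fan, Xue and Zou, 2014; Feng and Zhang, 2019). When predictors are strongly correlated, as in imaging studies, the starting solution may itself be unreliable.

Liu et al. (2021) therefore proposed to pass each coefficient through a smooth thresholding function inside a robust loss. Their aim was to relax the irrepresentable condition in a way that works from any starting point. They bounded the estimation error of all stationary points in a ball, with constants that depend on its radius and on the thresholding function. Their selection result concerns a global minimizer in the hard thresholding limit. It remained unknown on which designs the two aims can be met together, and whether another thresholding function or penalty could do better.

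Existing theory answers parts of this question. In noiseless sparse recovery, global minimizers of concave penalties are at least as good as $\ell_1$ minimization (Gribonval and Nielsen, 2007). Loh and Wainwright (2015, 2017) and Mei, Bai and Montanari (2018) gave sufficient conditions for all stationary points to be accurate. In particular, Loh and Wainwright (2017) removed the irrepresentable condition by using a side constraint that bounds the $\ell_1$ norm of the signal. On the negative side, Zhang, Wainwright and Jordan (2017) constructed particular designs on which every coordinatewise penalty has a poor local minimizer. Bellec (2018) proved that the compatibility condition is necessary on every design, but for the Lasso. To our knowledge, no earlier lower bound treats every design and every coordinatewise penalty together.

We obtain three results for unconstrained objectives with even, monotone, coordinatewise penalties.

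1. For a convex differentiable loss, any such method whose local minimizers do not miss arbitrarily strong signals is matched by a weighted Lasso in worst-case prediction error. The comparison holds with constant one, for every design and every noise vector (Theorem 1).
2. For the squared loss and a common penalty, the irrepresentable condition $I<1$ can be relaxed to $\kappa I<1$, where $\kappa\le I$ is the null space constant. No penalty succeeds when $\kappa I>1$ (Theorem 2), and the thresholding function of Liu et al. (2021) succeeds whenever $\kappa I<1$ (Theorem 3).
3. For well-conditioned Gaussian designs, the population irrepresentable constant $J$ reappears in the sample size. Order $J^2s\log p$ is sufficient, and it is necessary for regular penalties when $s\log p\le n\le\sqrt p$ (Theorem 4).

The negative results assert the existence of bad local minimizers, not the failure of a particular algorithm. Tuning may depend on the design and the noise, but not on the signal. In Theorems 1 and 2 the worst signal is chosen for the given noise vector, which may be zero. In Theorem 4 its direction is fixed in advance.

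Section 2 introduces the design constants and the class of methods. Section 3 presents the landscape analysis and the results for fixed designs. Section 4 treats Gaussian designs, and Section 5 concludes. All proofs are in the supplementary material at the end.

## 2 Methodology

Subsection 2.1 recalls two conditions on the design. Subsection 2.2 places coefficient thresholding in a general class of methods.

### 2.1 The Irrepresentable Condition and the Null Space Property

Let $y=X\beta+\varepsilon$, where $X=(x_1,\dots,x_p)\in\mathbb R^{n\times p}$, and write $\|u\|_n=\|u\|_2/\sqrt n$. Let $\mathcal S$ be a family of supports that is closed under taking subsets, such as all sets of size at most $s$. We assume that $X_S$ has full column rank for each $S\in\mathcal S$. As in Fan and Lv (2013), strong signals form a thresholded parameter space,
$$\mathcal B(b)=\{\beta:\ \operatorname{supp}(\beta)\in\mathcal S,\ |\beta_j|\ge b\text{ whenever }\beta_j\neq0\}.$$

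For $j\notin S$ let $d^{S,j}=(X_S^TX_S)^{-1}X_S^Tx_j$. The *irrepresentable constant* and the *null space constant* are
$$I=\max_{S\in\mathcal S,\ j\notin S}\|d^{S,j}\|_1,\qquad \kappa=\max_{S\in\mathcal S}\ \sup\{\|v_S\|_1:\ Xv=0,\ \|v_{S^c}\|_1\le1\}.$$
The inequality $I<1$ is the irrepresentable condition for all sign patterns. The inequality $\kappa<1$ is the null space property (Cohen, Dahmen and DeVore, 2009). It governs basis pursuit, and also selection by thresholding a Lasso solution in a second stage (Tardivel and Bogdan, 2018).

If $Xv=0$, then $v_S=-\sum_{j\notin S}v_jd^{S,j}$. Hence $\kappa\le I$, and
$$I<1\quad\Longrightarrow\quad\kappa I<1\quad\Longrightarrow\quad\kappa<1.$$
Neither implication can be reversed. For $0<k\le a$, take $x_1=(1,0)^T$, $x_2=(a,1)^T$, $x_3=(2k-a,-1)^T$ and $\mathcal S=\{\emptyset,\{1\}\}$. Then $\kappa=k$ and $I=a$.

### 2.2 The Class of Methods

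Put $\ell(h)=n^{-1}\sum_iL(\varepsilon_i-(Xh)_i)$. When the true coefficient vector is $\beta$, the objective is
$$F_\beta(\xi)=\frac1n\sum_{i=1}^nL\big(y_i-(X\xi)_i\big)+\sum_{j=1}^p\rho_j(\xi_j)=\ell(\xi-\beta)+\sum_{j=1}^p\rho_j(\xi_j).\tag{1}$$

**Assumption 1.**

(a) The loss $L:\mathbb R\to[0,\infty)$ is continuous, even, and nondecreasing on $[0,\infty)$.

(b) Each $\rho_j:\mathbb R\to[0,\infty)$ is lower semicontinuous, even, and nondecreasing on $[0,\infty)$. It satisfies $\rho_j(0)=0$ and is not identically zero.

Part (b) is essentially the class of Zhang, Wainwright and Jordan (2017). The squared loss means $L(t)=t^2/2$. Let $\mathcal M(\beta)$ be the set of local minimizers of (1), which is nonempty by Lemma 3. Our results depend on a penalty through its *maximal slope* and its *terminal slope*,
$$\Lambda_j=\sup_{0\le t<t'}\frac{\rho_j(t')-\rho_j(t)}{t'-t}\in(0,\infty],\qquad c_j=\limsup_{t\to\infty}\frac{\rho_j(t)}t\in[0,\Lambda_j].$$
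For a common penalty $\rho_j=\rho$ we drop the subscript. We use the convention $\infty\cdot0=0$.

Coefficient thresholding minimizes $n^{-1}\sum_iL(y_i-\sum_jx_{ij}G(\gamma_j))+\lambda\|\gamma\|_1$ over $\gamma$, where $\lambda,\eta,\tau>0$ and
$$G(u)=ug(u),\qquad g(u)=1+\frac1\pi\arctan\frac{u-\eta}\tau-\frac1\pi\arctan\frac{u+\eta}\tau .$$
As Liu et al. (2021, Remark 2) observed, the substitution $\xi_j=G(\gamma_j)$ gives (1) with
$$\rho(t)=\lambda|G^{-1}(t)|.\tag{2}$$
The same substitution applies to any odd increasing homeomorphism $G$ of $\mathbb R$. The sharpness of the thresholding is measured by
$$\theta=g(0)=\frac2\pi\arctan\frac\tau\eta\in(0,1).$$

**Lemma 1.** *The map $G$ is a diffeomorphism of $\mathbb R$. The penalty (2) satisfies $\rho'(t)=\lambda f(t/\eta)$ for $t>0$, where $f$ is a Lipschitz function that depends only on $\theta$, and*
$$\theta\le f\le1/\theta,\qquad f(0)=1/\theta,\qquad\lim_{t\to\infty}f(t)=1.$$
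*In particular, $\Lambda=\lambda/\theta$ and $c=\lambda$.*

Suppose that $L$ is differentiable and $\rho$ is differentiable on $(0,\infty)$, and put $q=-\nabla\ell(\xi-\beta)$. We call $\xi$ *stationary* if $q_j=\operatorname{sgn}(\xi_j)\rho'(|\xi_j|)$ when $\xi_j\ne0$, and $|q_j|\le\rho'(0+)$ when $\xi_j=0$. By Lemma 1, stationary points and local minimizers are the same in the variables $\xi$ and $\gamma$.

**Remark 1.** We impose no side constraint. Each local minimizer constructed below remains one under a norm constraint of sufficiently large radius. There is no conflict with Liu et al. (2021) or Loh and Wainwright (2017), whose conditions depend on that radius.

## 3 Theoretical Properties

Subsection 3.1 analyzes the landscape. Subsection 3.2 draws the consequences for prediction and variable selection, and Subsection 3.3 concerns computation. The design $X$ and the noise vector $\varepsilon$ are fixed and arbitrary.

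### 3.1 The Landscape of the Penalized Risk

We say that the method *breaks down on $S$* if there are a nonempty $A\subseteq S$, signals $\beta^N$ with support $A$, and local minimizers $\xi^N\in\mathcal M(\beta^N)$ such that
$$\min_{j\in A}|\beta_j^N|\to\infty\qquad\text{and}\qquad\sup_N\|\xi_A^N\|_\infty<\infty.$$
Any finite bound on the estimation error of all local minimizers, uniform over signals supported in $S$, excludes breakdown.

Call numbers $a_j$ *admissible* if $0\le a_j<\Lambda_j$. For admissible $a$ and for $m\in\mathbb R^S$, define
$$H_S(h)=\ell(h)+\sum_{j\notin S}\rho_j(h_j)-\sum_{j\in S}a_j|h_j|,\qquad Q_{S,m}(h)=\ell(h)+\sum_{j\notin S}\rho_j(h_j)+m^Th_S.$$
Neither function involves the signal.

**Lemma 2** (Landscape dichotomy). *Let Assumption 1 hold and let $S\subseteq\{1,\dots,p\}$.*

*(a) If $H_S$ is unbounded below for some admissible $a$, then the method breaks down on $S$. The set $A$ and the sequences can be chosen so that $H_A(\xi^N-\beta^N)\to-\infty$.*

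*(b) Otherwise, for every $m$ with $|m_j|<\Lambda_j$ on $S$, the function $Q_{S,m}$ has a global minimizer $h$. Moreover, $h=\xi-\beta$ for some $\beta$ supported in $S$ and some $\xi\in\mathcal M(\beta)$.*

**Remark 2.** Changing $\beta_j$ translates the penalty $\rho_j$ relative to the loss. The signal can therefore be placed so that any prescribed slope below $\Lambda_j$ acts on coordinate $j$. Part (b) does this for all $j\in S$ at once. Part (a) combines the same idea with a perturbation argument in the spirit of Ekeland (1974).

### 3.2 Statistical Guarantee

#### 3.2.1 Comparison with the Lasso

For a convex differentiable loss, we measure prediction error by the Bregman divergence
$$D(h)=\ell(0)-\ell(h)+h^T\nabla\ell(h).$$
For the squared loss, $D(h)=\|Xh\|_n^2/2$. Let $\mathcal M_1(\beta)$ be the solution set of the weighted Lasso, which is (1) with the penalties $\Lambda_j|\xi_j|$. A coordinate with $\Lambda_j=\infty$ is held at zero.

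**Theorem 1.** *Let Assumption 1 hold, and suppose that the method does not break down on $S$.*

*(a) Every $v$ with $Xv=0$ satisfies*
$$\sum_{j\in S}\Lambda_j|v_j|\le\sum_{j\notin S}c_j|v_j|.\tag{3}$$

*(b) If $L$ is convex and differentiable, then*
$$\sup_{\operatorname{supp}(\beta)\subseteq S}\ \sup_{\xi\in\mathcal M_1(\beta)}D(\xi-\beta)\ \le\ \sup_{\operatorname{supp}(\beta)\subseteq S}\ \sup_{\xi\in\mathcal M(\beta)}D(\xi-\beta).\tag{4}$$

*(c) Let $L$ be the squared loss and let all $\Lambda_j$ be finite. If $\|X(\xi-\beta)\|_n\le r$ for all $\beta$ supported in $S$ and all $\xi\in\mathcal M(\beta)$, then*
$$\sum_{j\in S}\Lambda_j|v_j|-\sum_{j\notin S}\Lambda_j|v_j|\le r\|Xv\|_n\qquad\text{for all }v\in\mathbb R^p.$$

*If $L$ is the squared loss and $X$ has full column rank, the hypothesis on breakdown can be omitted.*

**Remark 3.** The weights $\Lambda_j$ depend only on the penalty. Thus a prediction bound that holds for all local minimizers, uniformly over sparse signals on some event for the noise, passes unchanged to one weighted Lasso, provided there is no breakdown. For coefficient thresholding, this is the ordinary Lasso at level $\lambda/\theta$ with the same loss, including the pseudo Huber loss. The suprema in (4) include weak signals, so a nonconvex penalty can still reduce the bias for strong ones.

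**Remark 4.** Part (c) is the compatibility condition. It is therefore necessary for the whole class of methods, which parallels the result of Bellec (2018) for the Lasso. Part (a) also covers nonconvex losses such as Tukey's biweight. Unlike the lower bound of Zhang, Wainwright and Jordan (2017), Theorem 1 applies to every design. It does not contain their result, which allows a bounded signal chosen before the noise and a data-driven penalty level.

#### 3.2.2 Variable Selection

We say that $\xi$ has a *false positive* if $\operatorname{supp}(\xi)\not\subseteq\operatorname{supp}(\beta)$. The next theorem shows that avoiding false positives already restricts the design.

**Theorem 2** (Necessity). *Let $L$ be the squared loss and let Assumption 1(b) hold. Suppose that, for some $\varepsilon$ and some $b>0$, no $\xi\in\mathcal M(\beta)$ has a false positive for any $\beta\in\mathcal B(b)$.*

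*(a) If all $\Lambda_j$ are finite, then every $S\in\mathcal S$ satisfies (3) and*
$$\sum_{k\in S}c_k|d_k^{S,j}|\le\Lambda_j\qquad\text{for all }j\notin S.\tag{5}$$

*(b) If the penalty is common to all coordinates, with no assumption on $\Lambda$, then $\kappa I\le1$. If in addition $\kappa>0$, then $\Lambda<\infty$ and*
$$\kappa\le c/\Lambda\le1/I.\tag{6}$$

By Lemma 1, coefficient thresholding has $c/\Lambda=\theta$. The next theorem shows that it succeeds whenever the two inequalities in (6) are strict. We read $1/0$ as $\infty$.

**Theorem 3** (Sufficiency). *Suppose that $\kappa I<1$, and fix $\theta$ with $\kappa<\theta<\min(1,1/I)$. There are constants $C_1,\dots,C_4$, depending only on $(X,\mathcal S,\theta)$, with the following property. Use the squared loss and the penalty (2) with*
$$\lambda>C_1\|X^T\varepsilon\|_\infty/n,\qquad\eta\ge C_2\lambda,\qquad\tau=\eta\tan(\pi\theta/2).$$
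*Then for every $\beta\in\mathcal B(C_3\eta)$ the objective has exactly one stationary point $\hat\xi$, and*
$$\operatorname{sgn}(\hat\xi)=\operatorname{sgn}(\beta),\qquad\|\hat\xi-\beta\|_1\le C_4\lambda .$$
*The same holds for the pseudo Huber loss $L(t)=\omega^2\{(1+t^2/\omega^2)^{1/2}-1\}$ for all $\omega\ge\omega_0$, where $\omega_0$ depends on $(X,\mathcal S,\varepsilon,\theta,\lambda,\eta)$ but not on $\beta$.*

**Remark 5.** The two sides of (6) correspond to two failures. If $\theta>1/I$, the thresholding is too mild, and the bias on the true coefficients brings in a false predictor. If $\theta<\kappa$, it is too sharp, and there is a local minimizer in which false predictors replace true ones. Apart from the boundary case $\kappa I=1$, no common penalty works on a design on which arctangent thresholding cannot be tuned to work. This is a statement about designs. We have not optimized the required signal strength, and our $C_3$ grows with $p$.

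### 3.3 Computational Guarantee

For the penalty (2), write $F_\beta(\xi)=\tilde F(\xi)+(\lambda/\theta)\|\xi\|_1$. For either loss in Theorem 3, Lemma 1 shows that $\nabla\tilde F$ is Lipschitz, with some constant $M$. Composite gradient descent (Nesterov, 2013) takes a gradient step on $\tilde F$ with step size $\mu$, and then applies soft thresholding at level $\mu\lambda/\theta$.

**Proposition 1.** *Under the conditions of Theorem 3, composite gradient descent with $0<\mu<1/M$ converges to $\hat\xi$ from every starting point.*

## 4 Application to Correlated Gaussian Predictors

Now let the rows of $X$ be independent $N(0,\Sigma)$ vectors, and let $\varepsilon$ be independent of $X$. We use the squared loss and a common penalty. Limits are taken as $p\to\infty$, and the other parameters may depend on $p$.

For $1\le J\le\sqrt s/2$, let $\mathcal C(s,J)$ consist of the pairs $(\Sigma,S)$ such that $|S|=s$, the matrix $\Sigma$ has unit diagonal and eigenvalues in $[1/2,2]$, and
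$$\max_{j\notin S}\|\Sigma_{SS}^{-1}\Sigma_{Sj}\|_1\le J.$$
Let $S_0=\{1,\dots,s\}$. Let $\Sigma_0$ equal the identity matrix, except that predictor $s+1$ has correlation $J/s$ with each predictor in $S_0$. Its extreme eigenvalues are $1\pm J/\sqrt s$, and $(\Sigma_0,S_0)\in\mathcal C(s,J)$. This is a standard example of the failure of the irrepresentable condition (Zhao and Yu, 2006; Javanmard and Montanari, 2013).

Call a penalty *regular* if it satisfies Assumption 1(b), if $\rho(t)/t\to\Lambda$ as $t\downarrow0$, and if $\rho'(t)$ exists for large $t$ and has a finite limit. That limit is then $c$. The Lasso, SCAD, MCP, the $\ell_q$ penalties with $0\le q<1$, and (2) are all regular.

**Theorem 4.**

*(a) Suppose that $\mathbb P(\|\varepsilon\|_n\le\sigma)\to1$, where $\sigma>0$, and that $n\ge CJ^2s\log p$ for a sufficiently large absolute constant $C$. Put*
$$\lambda=8\sigma\sqrt{\log p/n},\qquad\Lambda=2J\lambda,\qquad\eta=128\sqrt s\,\Lambda .$$
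*Let $\rho$ be the continuous penalty whose derivative equals $\Lambda$ on $(0,\eta]$, equals $\lambda$ on $[2\eta,\infty)$, and is linear in between. Let $(\Sigma,S)\in\mathcal C(s,J)$, and let $\beta$ be a fixed vector with support $S$ and $\min_{j\in S}|\beta_j|\ge3\eta$. With probability tending to one, the objective has exactly one stationary point, and it has the signs of $\beta$.*

*(b) Let $\Sigma=\Sigma_0$, $p\ge n^2$, and $s\log p\le n\le J^2s\log p/300$. For any noise distribution, the following holds on an event of probability at least $1/4-o(1)$. For every regular penalty and all sufficiently large $t$, the objective with $\beta=t\mathbf 1_{S_0}$ has a local minimizer with a false positive.*

**Remark 6.** The penalty in part (a) is regular. It combines an $\ell_1$ term and a concave term, as in Fan and Lv (2014). It also has the form (2), for a map $G$ with slope $1/(2J)$ near zero and slope one far from zero.

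**Remark 7.** For $J=\sqrt s/2$, Theorem 4 gives the order $s^2\log p$, although $\Sigma_0$ has condition number three. Procedures that choose their local solution carefully select strong signals on such designs from order $s\log p$ observations (Zhang, 2010; Feng and Zhang, 2019). Requiring every local minimizer to be correct can therefore cost a factor of $s$ in sample size.

## 5 Conclusion

We have compared coordinatewise methods through their worst local minimizers, with tuning fixed over sparse signals of unbounded amplitude. A method that does not break down cannot improve on a weighted Lasso in worst-case prediction. In variable selection with the squared loss and a common penalty, nonconvexity relaxes $I<1$ to $\kappa I<1$, and coefficient thresholding achieves this relaxation. The boundary case $\kappa I=1$ remains open. It would also be useful to find the smallest signal strength in Theorem 3, an analogue of (4) with the signal chosen before the noise, and versions for penalties that couple neighboring voxels.

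## Supplementary Material: Proofs

We write $P_S^\perp$ for the projection onto the orthogonal complement of the column space of $X_S$. We often use the following fact: if a differentiable function plus a $\Lambda_j$-Lipschitz function of coordinate $j$ has a local minimum, then the $j$th partial derivative of the former is at most $\Lambda_j$ in absolute value there.

### A. Proof of Lemma 1

Put $x=u/\tau\ge0$ and $a=\eta/\tau$. Differentiation gives
$$G'(u)=g(u)+ug'(u),\qquad ug'(u)=\frac{4ax^2}{\pi\{(x^2-1-a^2)^2+4x^2\}}\in[0,a/\pi].$$
So $g$ increases from $\theta$ to $1$ on $[0,\infty)$, and $\theta\le G'\le1+a/\pi$. Also $G'(0)=\theta$, $G'(u)\to1$, and $G''$ is bounded.

We claim that $\theta(1+a/\pi)\le1$. If $a\le1$, then $\arctan a\ge\pi a/4$, so $\theta=1-(2/\pi)\arctan a\le1-a/2$, which suffices. If $a\ge1$, then $\theta\le2/(\pi a)$, so the product is at most $2/\pi+2/\pi^2<1$.

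Hence $\theta\le G'\le1/\theta$. The function $f(t)=1/G'(G^{-1}(\eta t))$ depends only on $a$, and it has all the stated properties. ∎

### B. Proof of Lemma 2

We begin with two auxiliary facts.

**Lemma 3.** *Let Assumption 1 hold. Let $A\subseteq\{1,\dots,p\}$, possibly empty, let $B\subset\mathbb R^A$ be nonempty and compact, and let $W:B\to\mathbb R$ be lower semicontinuous. For every $\beta$, the function $\ell(\xi-\beta)+\sum_{j\notin A}\rho_j(\xi_j)+W(\xi_A)$ attains its infimum on $\{\xi:\xi_A\in B\}$.*

*Proof.* The infimum is finite. Among the feasible points whose value is within $1/k$ of it, let $\xi^k$ have the least Euclidean norm. This set is closed, so $\xi^k$ exists.

Suppose that $\|\xi^k\|_2\to\infty$ and $\xi^k/\|\xi^k\|_2\to v$ along a subsequence. Then $v_A=0$. For large $k$, subtracting $v$ from $\xi^k$ reduces $|\xi^k_j|$ whenever $v_j\ne0$, and reduces $|y_i-(X\xi^k)_i|$ whenever $(Xv)_i\neq0$. All other coordinates and residuals are unchanged. So $\xi^k-v$ is feasible, has no larger value, and has smaller norm, which is a contradiction.

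Thus $(\xi^k)$ is bounded, and any cluster point is a minimizer. ∎

For $m\in\mathbb R^A$ put $W_m(t)=\sum_{j\in A}\{\rho_j(t_j)-m_jt_j\}$. If $\beta$ is supported in $A$, then
$$F_\beta(\xi)=Q_{A,m}(\xi-\beta)+W_m(\xi_A)+m^T\beta_A.\tag{7}$$

**Lemma 4.** *For admissible $a$ there are a box $B=\prod_{j\in A}[-T_j,T_j]$ and a number $\delta>0$ with the following property. Whenever $|m_j|\le a_j$ for all $j\in A$, we have $W_m\ge\min_BW_m+\delta$ on the boundary of $B$.*

*Proof.* Since $a_j<\Lambda_j$, there are $0\le t_j<T_j$ and $\delta>0$ with $\rho_j(T_j)-\rho_j(t_j)\ge a_j(T_j-t_j)+\delta$ for all $j\in A$. Replacing a coordinate $\pm T_j$ by $\pm t_j$ lowers $W_m$ by at least $\delta$. ∎

*Proof of Lemma 2(b).* Choose admissible $a_j>|m_j|$. Then
$$Q_{S,m}(h)\ge\inf H_S+\sum_{j\in S}(a_j-|m_j|)|h_j|.$$
So in minimizing $Q_{S,m}$ we may restrict $h_S$ to a compact box, and Lemma 3 gives a global minimizer $h$.

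Let $t$ minimize $W_m$ on the box of Lemma 4, with $A=S$. It is an interior point. Set $\beta_S=t-h_S$ and $\beta_{S^c}=0$. The point $\xi=\beta+h$ minimizes the first term of (7) globally and the second term locally. Hence $\xi\in\mathcal M(\beta)$.

*Proof of Lemma 2(a).* The proof has three steps.

*Step 1: a minimal support.* Keep $a$ fixed, and let $A\subseteq S$ be minimal such that $H_A$ is unbounded below. Since $H_\emptyset\ge0$, the set $A$ is nonempty. For $j\in A$,
$$H_A(h)=H_{A\setminus\{j\}}(h)-\rho_j(h_j)-a_j|h_j|,$$
and the first term is bounded below. Therefore
$$H_A(h^N)\to-\infty\quad\Longrightarrow\quad\min_{j\in A}|h_j^N|\to\infty.\tag{8}$$

*Step 2: an approximate minimizer.* Let $\phi_N(x)=N\tanh(x/N)$. Then $0<\phi_N'\le1$ and $|\phi_N''|\le1/N$ on $\mathbb R$. Define $H^N$ by replacing each term $a_j|h_j|$ in $H_A$ with $a_j\phi_N(|h_j|)$. The function $H^N$ is bounded below, $H^N\ge H_A$, and $H^N\to H_A$ pointwise. Hence $\inf H^N\to-\infty$.

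Choose $h^N$ with $H^N(h^N)\le\inf H^N+1/N$. By (8), $|h_j^N|\to\infty$ for every $j\in A$. Put
$$m_j=-a_j\phi_N'(|h_j^N|)\operatorname{sgn}(h_j^N),\qquad Q=Q_{A,m}.$$
Then $|m_j|\le a_j$. Let $B$ and $\delta$ be given by Lemma 4; they do not depend on $N$.

We have $|h_j|\ge|h^N_j|+\operatorname{sgn}(h_j^N)(h_j-h_j^N)$. Monotonicity of $\phi_N$ and Taylor's theorem then give
$$H^N(h)-H^N(h^N)\le Q(h)-Q(h^N)+C/N\tag{9}$$
whenever $|h_j-h_j^N|\le2T_j$ for all $j\in A$. Here $C=2\sum_{j\in A}a_jT_j^2$. In particular, $Q(h)\ge Q(h^N)-(C+1)/N$ for such $h$.

*Step 3: placing the signal.* Let $t$ minimize $W_m$ on $B$. Set $\beta^N_A=t-h_A^N$ and $\beta^N_{A^c}=0$, so that $\min_{j\in A}|\beta_j^N|\to\infty$. By Lemma 3, $F_{\beta^N}$ has a minimizer $\xi^N$ on the set $\{\xi:\xi_A\in B\}$. Inequality (9) applies to $h=\xi-\beta^N$ for every $\xi$ in this set.

If $\xi_A$ is on the boundary of $B$, then (7) and Lemma 4 give
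$$F_{\beta^N}(\xi)\ge F_{\beta^N}(\beta^N+h^N)+\delta-(C+1)/N.$$
For large $N$, the point $\xi^N_A$ is therefore interior to $B$. So $\xi^N\in\mathcal M(\beta^N)$, and the method breaks down.

Finally, $F_{\beta^N}(\xi^N)\le F_{\beta^N}(\beta^N+h^N)$ and $W_m(\xi_A^N)\ge W_m(t)$. By (7), $Q(\xi^N-\beta^N)\le Q(h^N)$. By (9),
$$H_A(\xi^N-\beta^N)\le H^N(\xi^N-\beta^N)\le H^N(h^N)+C/N\to-\infty.\qquad∎$$

### C. Proof of Theorem 1

By Lemma 2(a), $H_S$ is bounded below for every admissible $a$. For the squared loss and a design of full column rank, this holds directly. The hypothesis on breakdown is not used again.

(a) Let $Xv=0$, and assume that the right side of (3) is finite. Since $\ell(tv)=\ell(0)$,
$$0\le\limsup_{t\to\infty}\frac{H_S(tv)}t\le\sum_{j\notin S}c_j|v_j|-\sum_{j\in S}a_j|v_j|.$$
Now let $a_j\uparrow\Lambda_j$.

(b) Given $m$ as in Lemma 2(b), let $h$ be the minimizer that it provides, and put $q=-\nabla\ell(h)$. Optimality gives
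$$q_S=m,\qquad|q_j|\le\Lambda_j\quad(j\notin S).\tag{10}$$

Let $\hat h$ be the error of a weighted Lasso solution for some signal supported in $S$, and put $\hat q=-\nabla\ell(\hat h)$. Then $|\hat q_j|\le\Lambda_j$ for all $j$, and $\hat q_j\hat h_j=\Lambda_j|\hat h_j|$ for $j\notin S$.

Take $m=(1-\delta)\hat q_S$ with $0<\delta<1$. Convexity gives $\ell(\hat h)-\ell(h)\ge-q^T(\hat h-h)$. Hence
$$D(h)-D(\hat h)=\ell(\hat h)-\ell(h)-q^Th+\hat q^T\hat h\ \ge\ (\hat q-q)^T\hat h\ \ge\ \delta\,\hat q_S^T\hat h_S,$$
where the last step uses (10). The vector $h$ is the error of a local minimizer, so $D(h)$ is at most the right side of (4). Letting $\delta\downarrow0$ proves (4).

This last step uses $q$ as an approximate dual certificate for the Lasso. Error bounds from such certificates are standard; see Oymak and Hassibi (2016).

(c) Take $m_j^\pm=\pm(1-\delta)\Lambda_j\operatorname{sgn}(v_j)$, and let $h^\pm$ and $q^\pm$ be as in (10). Then
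$$(1-\delta)\sum_{j\in S}\Lambda_j|v_j|-\sum_{j\notin S}\Lambda_j|v_j|\le\frac{(q^+-q^-)^Tv}2=\frac{(Xh^--Xh^+)^TXv}{2n}\le r\|Xv\|_n.$$
Let $\delta\downarrow0$. ∎

### D. Proof of Theorem 2

*Step 1: inequality (3).* This step does not require finite slopes. Suppose that $H_S$ is unbounded below for some $S\in\mathcal S$ and admissible $a$. Take $A$, $\beta^N$ and $\xi^N$ from Lemma 2(a). For large $N$ we have $\beta^N\in\mathcal B(b)$, so $\xi^N-\beta^N$ is supported in $A$.

On vectors supported in $A$, the function $H_A$ is bounded below, because the loss is quadratic and $X_A$ has full column rank. This contradicts $H_A(\xi^N-\beta^N)\to-\infty$. So $H_S$ is bounded below, and the proof of Theorem 1(a) gives (3).

*Step 2: growth of the optimal value.* Let $V(\beta)=\min_\xi F_\beta(\xi)$. Fix a nonempty $S\in\mathcal S$ and $j\notin S$. Choose $z\in\{-1,1\}$ with $z\,x_j^TP_S^\perp\varepsilon\ge0$, and put $d=z\,d^{S,j}$, extended by zeros outside $S$. Let $\mathcal O$ be the set of $\beta\in\mathcal B(b)$ with support $S$ and $\beta_kd_k\ge0$ for all $k$. If $\beta\in\mathcal O$, then $\beta+td\in\mathcal O$ for all $t\ge0$.

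Let $\beta\in\mathcal O$, let $\xi$ be a global minimizer, and put $u=y-X\xi$. By hypothesis $\xi$ is supported in $S$, so $P_S^\perp u=P_S^\perp\varepsilon$. Hence
$$\frac{(Xd)^Tu}n\le\frac{z\,x_j^Tu}n\le M_j,\qquad M_j=\min\{\Lambda_j,\ \rho_j(1)+\|x_j\|_n^2/2\}<\infty.$$
The second bound in $M_j$ follows by comparing $\xi$ with $\xi+ze_j$, where $e_j$ is the $j$th unit vector.

Evaluating $F_{\beta+td}$ at $\xi$ gives $V(\beta+td)\le V(\beta)+M_jt+t^2\|Xd\|_n^2/2$. Apply this on $N$ equal pieces of the segment and let $N\to\infty$. We obtain
$$V(\beta+td)\le V(\beta)+M_jt\qquad(\beta\in\mathcal O,\ t\ge0).\tag{11}$$

*Step 3: inequality (5).* Suppose that all $\Lambda_k$ are finite. For the minimizer above, $|x_k^Tu|/n\le\Lambda_k$ for $k\in S$. Since $u=\varepsilon-X_S(\xi-\beta)_S$, the error $\xi-\beta$ is bounded uniformly over $\mathcal O$. The penalties are Lipschitz, so
$$\Big|V(\beta)-\sum_{k\in S}\rho_k(\beta_k)\Big|\le C\qquad(\beta\in\mathcal O).$$
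Together with (11), this gives
$$\sum_{k\in S}\big\{\rho_k(|\beta_k|+t|d_k|)-\rho_k(|\beta_k|)\big\}\le\Lambda_jt+2C.$$

For every $w>0$ there is an $x\ge b$ with $\rho_k(x+w)-\rho_k(x)\ge c_kw-1$. Otherwise, summing over consecutive intervals would give $c_k\le c_k-1/w$. For each $t$, choose the magnitudes $|\beta_k|$ in this way, with $w=t|d_k|$ whenever $d_k\neq0$. Then
$$t\sum_{k\in S}c_k|d_k|\le\Lambda_jt+2C+|S|.$$
Dividing by $t$ and letting $t\to\infty$ proves (5).

*Step 4: a common penalty.* If $\kappa=0$, there is nothing to prove. Otherwise $I>0$, so in Step 2 we may choose $S$, $j$ and $k$ with $d_k\ne0$.

Fix $\beta\in\mathcal O$. By (11), $V(\beta+td)=O(t)$. A global minimizer $\xi^t$ for the signal $\beta+td$ therefore has residual $O(\sqrt t)$. It is supported in $S$, so $\xi^t=\beta+td+O(\sqrt t)$. For large $t$,
$$\rho(t|d_k|/2)\le\rho(\xi^t_k)\le V(\beta+td)=O(t).$$
Thus $c<\infty$. Step 1 now gives $\kappa\Lambda\le c$, so $\Lambda<\infty$. Step 3 gives $cI\le\Lambda$. This proves (6), and hence $\kappa I\le1$. ∎

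### E. Proofs of Theorem 3 and Proposition 1

Split $h$ into its projections on the null space of $X$ and on the orthogonal complement. The second part has norm at most a constant times $\|Xh\|_n$. So there is a constant $K$ with
$$\|h_S\|_1\le\kappa\|h_{S^c}\|_1+K\|Xh\|_n\qquad(S\in\mathcal S,\ h\in\mathbb R^p).\tag{12}$$
Since $\kappa<\theta$ and $\theta I<1$, we can choose $\alpha>0$ with
$$(1/\theta+\alpha)\kappa<1-2\alpha,\qquad(1+2\alpha)\kappa<\theta-\alpha,\qquad(1+2\alpha)I<1/\theta-2\alpha.\tag{13}$$
Choose $R>0$ with $|f-1|\le\alpha$ on $[R,\infty)$, and let $K_f$ be the Lipschitz constant of $f$. Set $C_1=2/\alpha$ and require $C_2\ge1$.

Consider first the squared loss. A stationary point exists by Lemma 3. Let $\xi$ be any one, and put $S=\operatorname{supp}(\beta)$, $h=\xi-\beta$ and $w=X^T\varepsilon/n$. Then
$$X^TXh/n=w-q.\tag{14}$$
In Steps 1–3, the only property of the noise that we use is $\|w\|_\infty\le\alpha\lambda$.

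*Step 1: a coarse bound.* For $j\notin S$ we have $q_jh_j=\lambda f(|h_j|/\eta)|h_j|\ge(1-\alpha)\lambda|h_j|-R\lambda\eta$. For $j\in S$ we have $|q_j|\le\lambda/\theta$. Multiplying (14) by $h$ gives
$$\|Xh\|_n^2+(1-2\alpha)\lambda\|h_{S^c}\|_1\le(1/\theta+\alpha)\lambda\|h_S\|_1+pR\lambda\eta .$$
Insert (12), and use the first inequality in (13) and $\lambda\le\eta$. It follows that $\|Xh\|_n^2+\lambda\|h_{S^c}\|_1$ is at most a constant times $\lambda\eta$. By (12) again, $\|h\|_1\le C_0\eta$, where $C_0$ depends only on $(X,\mathcal S,\theta)$.

*Step 2: a fine bound.* Set $C_3=C_0+R$. For $j\in S$, the coordinate $\xi_j$ now has the sign of $\beta_j$, and $|\xi_j|\ge R\eta$. Thus $|q_j|\le(1+\alpha)\lambda$ on $S$. For $j\notin S$, Lemma 1 gives $q_jh_j\ge\theta\lambda|h_j|$. Hence
$$\|Xh\|_n^2+(\theta-\alpha)\lambda\|h_{S^c}\|_1\le(1+2\alpha)\lambda\|h_S\|_1.$$
By (12) and the second inequality in (13), $\|h\|_1\le C_4\lambda$ for a constant $C_4$ that does not depend on $C_2$.

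*Step 3: no false positives.* Require $C_2\ge K_fC_4/\alpha$. Then $q_jh_j\ge(1/\theta-\alpha)\lambda|h_j|$ for $j\notin S$. Define $v$ by $v_{S^c}=h_{S^c}$ and $v_S=-\sum_{j\notin S}h_jd^{S,j}$. Then $Xv=P_S^\perp Xh$ and $\|v_S\|_1\le I\|h_{S^c}\|_1$. Multiplying (14) by $v$ gives
$$0\le\|P_S^\perp Xh\|_n^2\le\lambda\{(1+2\alpha)I-(1/\theta-2\alpha)\}\|h_{S^c}\|_1.$$
The third inequality in (13) forces $h_{S^c}=0$.

*Step 4: uniqueness.* Any two stationary points $\xi$ and $\xi'$ have the signs of $\beta$. Therefore
$$\tfrac12\|X(\xi-\xi')\|_n^2\le(\xi-\xi')^T(q'-q)\le\frac{K_f\lambda}\eta\|\xi-\xi'\|_2^2.\tag{15}$$
Take $C_2$ so large that $2K_f/C_2$ is below the least eigenvalue of $X_S^TX_S/n$ for every nonempty $S\in\mathcal S$. Then $\xi=\xi'$.

*Step 5: the pseudo Huber loss.* Put $\psi=L'$. Let $\xi$ be stationary, with residual $u=\varepsilon-Xh$, so that $q=X^T\psi(u)/n$. The bounds on $q_j$ in Step 1 and (12) give
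$$\psi(u)^T(\varepsilon-u)/n=q^Th\ge-(\lambda K/\theta)\|Xh\|_n-pR\lambda\eta .$$
Since $|\psi(x)|\le|x|$, we obtain $\psi(u)^Tu\le M_0(1+\|u\|_\infty)$, where $M_0\ge1$ depends on neither $\omega$ nor $\beta$. Also $\psi(x)\ge\min(x,\omega)/2$ for $x\ge0$. It follows that $\|u\|_\infty\le4M_0$ whenever $\omega>4M_0$.

Thus $\psi(u)-u=O(\omega^{-2})$, uniformly in $\beta$ and $\xi$. The point $\xi$ is stationary for the squared loss with noise vector $\varepsilon'=\varepsilon+\psi(u)-u$. For large $\omega$ we have $\|X^T\varepsilon'\|_\infty/n\le\alpha\lambda$, so Steps 1–3 apply. Moreover $L''\ge1/2$ on $[-4M_0,4M_0]$ for large $\omega$, so (15) holds as well. ∎

*Proof of Proposition 1.* Each iteration lowers $F_\beta$ by at least $(1/\mu-M)\|\xi^{k+1}-\xi^k\|_2^2/2$. Since $\rho(t)\ge\theta\lambda|t|$, the iterates are bounded. Their increments tend to zero, so every cluster point is a fixed point of the continuous iteration map. Fixed points are stationary, so the only cluster point is $\hat\xi$. ∎

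### F. Proof of Theorem 4

*Part (a).* We use Theorem 1 of Raskutti, Wainwright and Yu (2010). For $\Sigma$ with unit diagonal, it states that
$$\|Xv\|_n\ge\tfrac14\|\Sigma^{1/2}v\|_2-9\sqrt{\log p/n}\,\|v\|_1\qquad\text{for all }v,$$
with probability at least $1-c'e^{-c''n}$, where $c',c''>0$ are absolute constants. For large $C$, this gives
$$\|Xv\|_n\ge\|v\|_2/8\qquad\text{whenever }\|v\|_1\le6J\sqrt s\,\|v\|_2.\tag{16}$$
Conditioning on $\varepsilon$ and using a union bound, we also have $\|w\|_\infty\le\lambda/2$ with probability tending to one, where $w=X^T\varepsilon/n$.

Let $h$ be the error of a stationary point. Since $\lambda\le\rho'\le\Lambda$, equation (14) gives
$$\|Xh\|_n^2+(\lambda/2)\|h_{S^c}\|_1\le(\Lambda+\lambda/2)\|h_S\|_1.$$
So $\|h\|_1\le6J\|h_S\|_1$, and (16) gives $\|h\|_2\le128\sqrt s\Lambda=\eta$. Consequently $\operatorname{sgn}(\xi_S)=z$ and $q_S=\lambda z$, where $z=\operatorname{sgn}(\beta_S)$. Also $q_jh_j=\Lambda|h_j|$ for $j\notin S$.

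We finish with the primal-dual witness of Wainwright (2009). Put $\hat\Sigma=X_S^TX_S/n$, whose eigenvalues are at least $1/64$ by (16). Let $h^o$ be supported in $S$ with $h^o_S=\hat\Sigma^{-1}(w_S-\lambda z)$. Put
$$u^o=\varepsilon-Xh^o=P_S^\perp\varepsilon+\lambda X_S\hat\Sigma^{-1}z,\qquad q^o=X^Tu^o/n.$$
Then $q^o_S=\lambda z$, and $\|u^o\|_n\le\sigma+8\lambda\sqrt s\le2\sigma$ for large $C$.

For $j\notin S$, write $x_j=X_S\Sigma_{SS}^{-1}\Sigma_{Sj}+E_j$. The vector $E_j$ is independent of $(X_S,\varepsilon)$ and has independent centered Gaussian entries of variance at most one. With probability tending to one,
$$\max_{j\notin S}|q_j^o|\le J\lambda+2\|u^o\|_n\sqrt{\log p/n}\le J\lambda+\lambda/2<\Lambda.$$
Now
$$0\le\|X(h-h^o)\|_n^2=(h-h^o)^T(q^o-q)=\sum_{j\notin S}\big(q_j^oh_j-\Lambda|h_j|\big).$$
This forces $h_{S^c}=0$, and then $h=h^o$. A stationary point exists by Lemma 3.

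*Part (b).* Write $S=S_0$, $Z=X_{S^c}$ and $y^0=X_S\mathbf 1$. Then $x_{s+1}=(J/s)y^0+E$, where $E$ is an isotropic Gaussian vector independent of $(X_S,\varepsilon)$. Steps 1 and 2 construct an event that does not involve the penalty. Steps 3 and 4 treat an arbitrary regular penalty on that event.

*Step 1.* Put $d=d^{S,s+1}$ and $e=x_{s+1}^TP_S^\perp\varepsilon/n$. Given $(X_S,\varepsilon)$, the variables $\mathbf 1^Td-J$ and $e$ are centered Gaussian, possibly degenerate. They are independent, because they depend on orthogonal components of $E$. With probability at least $1/4$,
$$\mathbf 1^Td\ge J\qquad\text{and}\qquad e\ge0.\tag{17}$$

*Step 2.* Almost surely, any $n$ columns of $(y^0,Z)$ are linearly independent. So $y^0$ is not in the span of fewer than $n$ columns of $Z$. Consider the dual linear programs
$$\min\{\|v\|_1:\ Zv=y^0\},\qquad\max\{u^Ty^0:\ \|Z^Tu\|_\infty\le1\}.$$
Any solutions $v^*$ and $u^*$ satisfy $x_j^Tu^*=\operatorname{sgn}(v_j^*)$ on the support of $v^*$. This support has at least $n$ elements. Hence $u^*$ is unique, and it is a function of $(y^0,Z)$.

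We bound $u^*$ by a version of the $\ell_1$ quotient property (see Wojtaszczyk, 2010). For large $p$, at least $p/2$ columns of $Z$ are independent standard Gaussian vectors. For a fixed unit vector $u$, each of them satisfies $|x_j^Tu|>\frac12\sqrt{\log p}$ with probability at least $p^{-1/4}$. The probability that none does is at most $\exp(-p^{3/4}/2)$.

The unit sphere has an $n^{-1/2}$-net of size at most $(3\sqrt n)^n=\exp\{O(\sqrt p\log p)\}$. All these columns have norm at most $3\sqrt n$, except with probability $pe^{-2n}\le1/p$. So, with probability tending to one,
$$\|Z^Tu\|_\infty\ge\tfrac12\sqrt{\log p}-3\ge\tfrac14\sqrt{\log p}\qquad\text{for all unit vectors }u.$$
In particular, $\|u^*\|_2\le4/\sqrt{\log p}$.

For $k\in S$, the vector $x_k-y^0/s$ is independent of $(y^0,Z)$ and has independent centered Gaussian entries of variance at most one. Also $\|y^0\|_2\le2\sqrt{ns}$ with probability tending to one. By a union bound, with probability tending to one,
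$$\|X_S^Tu^*\|_\infty\le\|u^*\|_2\big(2\sqrt{n/s}+2\sqrt{\log p}\big)\le16\sqrt{\frac n{s\log p}}<J.\tag{18}$$
Thus (17) and (18) hold together with probability at least $1/4-o(1)$.

*Step 3: penalties with $cJ>\Lambda$.* Here $\Lambda<\infty$. Suppose that, along a sequence $t\to\infty$, some local minimizer $\xi^t$ is supported in $S$. Let $u^t$ be its residual. Since $\|X_S^Tu^t\|_\infty/n\le\Lambda$, the errors $\xi^t-t\mathbf 1_S$ are bounded. So $\xi_k^t\to\infty$ for $k\in S$, and $X_S^Tu^t/n\to c\mathbf 1$. By (17),
$$x_{s+1}^Tu^t/n=d^TX_S^Tu^t/n+e\ \to\ c\mathbf 1^Td+e\ \ge\ cJ>\Lambda.$$
This contradicts local minimality. For large $t$, every local minimizer therefore has a false positive, and one exists by Lemma 3.

*Step 4: penalties with $cJ\le\Lambda$.* Let $\xi^t$ minimize the objective subject to $\xi_S=0$, which is possible by Lemma 3. Let $u^t$ be its residual. Comparison with $tv^*$ shows that its objective value is at most $ct\|v^*\|_1+o(t)$. Hence $u^t=O(\sqrt t)$ and $X\xi^t/t\to y^0$.

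We claim that $u^t/n\to cu^*$. Given any sequence $t\to\infty$, pass to a subsequence on which each $\xi_j^t/t$ has a limit $v_j\in[-\infty,\infty]$. Put $T=\{j:v_j\ne0\}$. Then $y^0$ lies in the span of $X_T$, so $|T|\ge n$ and $X_T$ has rank $n$. For $j\in T$, optimality and regularity give
$$x_j^Tu^t/n\to c\operatorname{sgn}(v_j).$$
If $c=0$, this proves the claim. If $c>0$, the bound on the objective value gives $\|v\|_1\le\|v^*\|_1$. So $v$ is finite and solves the first linear program. Then $x_j^Tu^*=\operatorname{sgn}(v_j)$ on $T$, and the claim follows again.

By (18), $c\|X_S^Tu^*\|_\infty<\Lambda$. Choose $a$ strictly between these two numbers, and fix a large $t$. In a neighborhood of $\xi^t$, the partial derivatives of the loss in the coordinates of $S$ are smaller than $a$ in absolute value. By regularity, $\rho(x)\ge a|x|$ for small $|x|$. Hence, for all $\xi$ near $\xi^t$,
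$$F_\beta(\xi)\ge F_\beta(0,\xi_{S^c})\ge F_\beta(\xi^t).$$
So $\xi^t$ is a local minimizer. It vanishes on $S$ and is nonzero, so it has a false positive. ∎
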